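# Federated Learning with Minimax-Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract—**In federated learning (FL) over edge networks, the costs of computing, uploading, and broadcasting fluctuate, and every device has its own budget. Existing controllers minimize a convergence upper bound of one algorithm, which leaves open how well the budgets could be used by any algorithm. We answer this question for smooth non-convex objectives, non-i.i.d. data, and arbitrary cost distributions that are independent across devices and i.i.d. over time. The minimax error is determined by one small renewal problem per device, whose objective we call the *yield*. The characterization is tight up to universal constants, from the error of a client training alone down to the level $\zeta^2/N$, where $\zeta$ is the gradient divergence and $N$ is the number of clients. The lower bound covers all causal protocols, including those with centralized cost information, arbitrary coding, and gradient-dependent decisions. The upper bound is attained by a distributed online algorithm. It follows that coordinating different devices gains at most a constant factor. In contrast, we show that deciding computation separately from communication can lose an unbounded factor, and so can the lack of cost forecasts.

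## I. Introduction

An FL system spends three resources: computation at the clients, uplink transmission, and downlink transmission. Their costs change with the channel, the battery, and competing workloads. A controller must decide when to spend each resource, without knowing future costs.

Wang, Perazzone, Ji, and Chan [1] formulated this task with time-averaged cost constraints. Their algorithm, FlexFL, makes all three resources adjustable. Their controller replaces the training error by an upper bound and then minimizes the terms of that bound one after another. They left the loss caused by this decomposition open. Behind that question lies a larger one: *What is the smallest training error that any protocol can reach within the budgets, and what should a controller optimize to reach it?*

Three difficulties arise. *1)* A protocol may decide when to compute and transmit from the gradients it has seen, so the schedule is random and itself carries information. *2)* The resources interact through their timing, since a gradient is useful only if enough bits follow it before it becomes stale. *3)* With non-i.i.d. data, clients with cheap resources can only partly replace the others.

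We resolve these difficulties with a single quantity. The *yield* of a time interval measures the statistical precision that a client delivers to the server from gradients computed in that interval. We prove that every protocol must accumulate enough yield, and that enough yield suffices. The control of the whole training process then separates into single-device problems that involve neither the model nor the gradients.

Our contributions are the following.

1. We give a distributed online algorithm, SessionFL, whose error is bounded in terms of yield (Theorem 1).
2. We prove that no causal protocol improves on the optimized bound by more than a constant factor in the range stated above (Theorems 2 and 3).
3. We show that the sequential ordering of decisions in [1] can lose an unbounded factor in the actual error, and that cost forecasts can gain an unbounded factor (Theorem 4).
4. For the constant-plus-linear costs of [1], we show that one fixed packet length suffices. We also give a closed form for constant prices.

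## II. Related Works

Resource control for FL usually optimizes a convergence upper bound [1], [2], often with Lyapunov or renewal methods [3]. Such results do not compare against other training algorithms.

The closest lower bounds concern prescribed device speeds. Optimal time complexities with free communication are known for fixed speeds [4] and for arbitrary speed profiles [5]. Shadowheart SGD [6] adds uplink times for identically distributed data. Its lower bound covers methods that query at server-chosen points and use random sparsification. Tyurin [7] adds the downlink, up to logarithmic factors, for zero-respecting methods with random sparsification. Faster rates are possible under an additional structural assumption [8]. These works have no budgets, and the protocol does not choose when to buy resources.

Several of our tools come from earlier work. SessionFL uses quantization as in QSGD [9] and weighted, compressed minibatches as in [6]. Our hard function uses the chain principle of [10] and the soft projection of [10], [11]. Our information bound builds on distributed estimation [12], especially the Fisher information method of Barnes, Han, and Özgür [13], and on the use of logarithmic Sobolev inequalities in [14]. We extend that method to samples and packets whose number, order, and timing depend on the data.

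## III. Federated Learning and SessionFL

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if both directions hold.

### A. Federated Learning Objective

The objective is $f=\frac1N\sum_{n=1}^N F_n$ on $\mathbb R^d$. Client $n$ can draw stochastic gradients $g_n(x)$ of its differentiable loss $F_n$, with fresh randomness in each call.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. For all $n$ and $x$,
$$\mathbb E g_n(x)=\nabla F_n(x),\qquad \mathbb E\|g_n(x)-\nabla F_n(x)\|^2\le\sigma^2,\qquad \|\nabla F_n(x)-\nabla f(x)\|\le\zeta,$$
where $\sigma+\zeta>0$. Also, $d\ge C_0\log^2(2NT)$, where $T$ is the horizon and $C_0$ is a large universal constant.

An *instance* consists of losses and stochastic gradients satisfying Assumption 1. These are the properties of the losses that the convergence proof in [1] uses. That paper also assumes that each $F_n$ is $L$-smooth. Our upper bound applies to that smaller class, and our lower bound does so when $\zeta=0$.

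### B. Costs and Protocols

Each slot $t=1,\dots,T$ has four steps.

1. The current costs are revealed.
2. Each client $n$ may compute one stochastic gradient at any point, at cost $\lambda_t^n$.
3. Each client may send a packet of $k$ bits, at cost $\varphi_t^n(k)$.
4. The server may broadcast a packet of $k$ bits, at cost $\psi_t(k)$.

Costs take values in $[0,\infty]$, and doing nothing is free. They are i.i.d. over slots, independent across devices, and independent of the data. Their distributions are otherwise arbitrary. A packet has at least $h=8\lceil\log_2(8NTd)\rceil$ bits, which accounts for a header. Assumption 1 gives $h\le d$.

In a *protocol*, every action of a device may depend on its observations, shared randomness, and the present and past costs of all devices. The problem constants and cost distributions are known. The server outputs $\hat x$ after slot $T$.

A protocol is *admissible* if, on every instance, its expected time-averaged costs are at most the finite budgets $\tilde\lambda_n$, $\tilde\varphi_n$, and $\tilde\psi$. Its *error* is the infimum of all $\varepsilon^2$ such that $\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\ge1/2$ on every instance.

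### C. SessionFL Algorithm

*1) Sessions and Yield:* Define the precision of $m$ local gradients as
$$\pi(m)=\frac1{\zeta^2+\sigma^2/m},\qquad \pi(0)=0.$$
A *session* is an interval of slots at one client. Label each bit sent in the session with the number of gradients computed in the session before that bit was sent. Let $B_j$ be the number of bits with label at least $j$. The *yield* is
$$Y=\frac1d\sum_{\text{last }d\text{ bits}}\pi(\text{label})=\sum_{j\ge1}\big(\pi(j)-\pi(j-1)\big)\min\{1,B_j/d\}.\tag{1}$$
If fewer than $d$ bits are sent, the first sum includes all of them.

A *session rule* decides in each slot whether to compute, how many bits to send, and whether to end the session. It sees only private randomness and the client's own costs so far in the session. Let $\ell\ge1$ be the session length. The rule is *feasible* if its expected costs are at most $\tilde\lambda_n\mathbb E\ell$ and $\tilde\varphi_n\mathbb E\ell$. Its *rate* is $y_n=\mathbb EY/\mathbb E\ell$.

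A *server rule* picks a packet length $k$ from the current downlink cost, possibly at random. It is feasible if $\mathbb E\psi_t(k)\le\tilde\psi$. Its rate is $D=\mathbb E\min\{k,d\}/d$.

SessionFL takes session rules with $\ell\le\tau$, a server rule, and a probability vector $w$ of client weights. It starts at $x_0=0$ and runs in rounds. Each round begins with $2\tau$ uplink slots. Clients run independent sessions back to back, starting a new one whenever fewer than $\tau$ slots have elapsed. All gradients in round $r$ are computed at $x_r$.

*2) Quantization:* Given $v\in\mathbb R^\kappa$ and a floor $s_0>0$, take the least integer $e\ge0$ with $s=2^es_0\ge\|v\|/\sqrt\kappa$. Round the entries of $v/s$ to adjacent integers, independently and without bias. The absolute values of these integers sum to at most $2\kappa$, so a signed unary code uses at most $4\kappa$ bits. Each decoded entry has variance at most $s_0^2+\|v\|^2/\kappa$.

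*3) Client-to-Server Communication:* A packet of $k$ bits with label $m\ge1$ carries $\lfloor k/8\rfloor$ coordinates of the average of the session's $m$ gradients. The coordinates are drawn independently and uniformly with shared randomness, and are quantized with $s_0^2=1/(d\pi(m))$. Three header fields of $h/8$ bits hold $m$, $e$, and the session's first slot. Packets with label zero are ignored.

The server keeps the last $d$ coordinate reports of each session. If report $l$ has coordinate $i_l$, label $m_l$, and decoded value $v_l$, set
$$X=\sum_l\pi(m_l)v_l\mathbf e_{i_l},\qquad Y'=\frac1d\sum_l\pi(m_l).$$
Let $A_n$ be the sum of $Y'$ over client $n$'s sessions in the round. The gradient estimate is
$$\hat g=\sum_{n:\,w_n>0}\frac{w_n}{\mathbb EA_n}\sum_{\text{sessions of }n}X .$$

*4) Server-to-Client Communication:* With $\bar w=(1/N,\dots,1/N)$ and $0/0=0$, define
$$\mathcal G=\frac{L\Delta}{TD}+\frac{L\Delta\tau}{T}+\sum_n\frac{w_n^2}{\tau y_n}+\zeta^2\|w-\bar w\|_1^2.\tag{2}$$
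The server quantizes $\hat g$ with $s_0^2=(\mathcal G+\zeta^2/N)/d$. It broadcasts the result $\tilde g$, which takes at most $5d$ bits, in packets whose lengths follow its rule. All devices then set $x_{r+1}=x_r-\eta\tilde g$, where $\eta L$ is a small universal constant.

The algorithm runs $K_0=\lfloor T/(20\tau+60/D)\rfloor$ rounds and outputs a uniformly chosen $x_r$ with $r<K_0$. It outputs $0$ if $K_0=0$ or time runs out. An exponent too large for its field is replaced by arbitrary bits.

### D. Convergence Analysis

Let
$$\mathcal E_1=\zeta^2+\sigma\sqrt{L\Delta/T}.$$
A single client running stochastic gradient descent for $T$ steps, with no budget constraint, has error $O(\mathcal E_1+L\Delta/T)$. Thus $\mathcal E_1$ marks the level below which collaboration is of interest.

**Theorem 1.** *If the rules are feasible and $\mathcal G\le2\mathcal E_1$, then SessionFL is admissible and has error $\lesssim\mathcal G+\zeta^2/N$.*

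The proof is in Appendix A. The four terms of (2) account for the downlink, staleness, variance, and bias.

## IV. Control Decisions

### A. Problem Formulation

The control problem, stated for the actual error, is
$$\textbf{P1:}\quad \mathrm{OPT}=\inf\{\text{error of }\mathcal P:\ \mathcal P\text{ is admissible}\}.$$
We compare it with the single-device problems
$$\textbf{P2.1:}\quad y_n^*(\tau)=\sup\{y_n:\ \text{feasible session rules with }\ell\le\tau\},$$
$$\textbf{P2.2:}\quad D^*=\sup\{D:\ \text{feasible server rules}\}.$$
The infimum of (2) over all inputs of SessionFL is
$$\mathcal E=\frac{L\Delta}{TD^*}+\inf_{\tau\in\mathbb N,\;w}\left[\frac{L\Delta\tau}{T}+\sum_n\frac{w_n^2}{\tau y_n^*(\tau)}+\zeta^2\|w-\bar w\|_1^2\right].\tag{3}$$

### B. Optimality of Distributed Control

**Theorem 2 (main result).** *For all cost distributions and budgets,*
$$\mathrm{OPT}+\zeta^2/N\gtrsim\min\{\mathcal E,\mathcal E_1,L\Delta\}.$$
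*If $\mathcal E\le\mathcal E_1$, then SessionFL attains error $\lesssim\mathcal E+\zeta^2/N$. In particular, for a universal constant $C$,*
$$\mathrm{OPT}\asymp\mathcal E\qquad\text{whenever}\qquad C\zeta^2/N\le\mathcal E\le\min\{\mathcal E_1,L\Delta\}.$$

The lower bound rests on the next theorem, which is proved in Appendix B. Let $Y_n(I)$ be the yield of client $n$ when the interval $I$ is viewed as a session. Let $k_t$ be the number of bits broadcast in slot $t$.

**Theorem 3.** *There is a universal $c\in(0,1)$ with the following property. Suppose a protocol has error below $\varepsilon^2$, where $\zeta^2/N\le\varepsilon^2\le cL\Delta$. Then $\varepsilon^2\ge cL\Delta/T$. Moreover, let $\tau=\lceil T\varepsilon^2/(cL\Delta)\rceil$, and let $a_1,\dots,a_N\ge0$ have mean one and satisfy*
$$\varepsilon|a_n-1|\le c\zeta,\qquad a_n^2\varepsilon^2\pi(\tau)\le c.\tag{4}$$
*Then there are a random instance, independent of the costs, and a partition of the slots into intervals $I$ of length at most $\tau$, such that*
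$$\mathbb E\sum_I\sum_na_n^2Y_n(I)\gtrsim\frac{L\Delta}{\varepsilon^4},\qquad \mathbb E\sum_t\min\{k_t,d\}\gtrsim\frac{dL\Delta}{\varepsilon^2}.\tag{5}$$
*Whether an interval ends in slot $t$ is determined by the random variables defining the instance and the history up to slot $t$.*

*Proof of Theorem 2.* The upper bound is Theorem 1 with $\mathcal G\le2\mathcal E$.

For the lower bound, let $\varepsilon^2>\mathrm{OPT}+\zeta^2/N$, and suppose $\varepsilon^2\le c_2\min\{\mathcal E_1,L\Delta\}$ for a small constant $c_2$. It suffices to prove $\mathcal E\lesssim\varepsilon^2$. Apply Theorem 3 to an admissible protocol with error below $\varepsilon^2$. Its first claim gives $L\Delta\tau/T\asymp\varepsilon^2$.

We first turn the protocol into a session rule. Let $p_t$ be the probability that an interval starts in slot $t$. Client $n$ picks $t$ with probability proportional to $p_t$. It privately samples the instance and the earlier history, conditioned on an interval starting at $t$. It then simulates the whole system until that interval ends, using its real costs as its own.

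Costs from slot $t$ onward are independent of the earlier history. Hence the expected length, costs, and yield of this rule equal the protocol's expected totals divided by $\sum_tp_t$. The rule is therefore feasible, and $\mathbb E\sum_IY_n(I)\le Ty_n^*(\tau)$. Simulating a uniformly chosen slot likewise gives $\mathbb E\sum_t\min\{k_t,d\}\le TdD^*$.

Write $\bar y_n=\tau y_n^*(\tau)$. For every $a$ allowed in Theorem 3, (5) now gives
$$\sum_na_n^2\bar y_n\gtrsim\varepsilon^{-2},\qquad \frac{L\Delta}{TD^*}\lesssim\varepsilon^2.\tag{6}$$
It remains to choose $a$ and $w$. Put $\bar a=c\zeta/\varepsilon$.

*Case $\bar a<2$.* Either $\varepsilon^2\le2c_2\zeta^2$ or $\varepsilon^4\le4c_2^2\sigma^2L\Delta/T$. Since $\pi(\tau)\le\min\{\zeta^{-2},\tau\sigma^{-2}\}$, the choice $a_n=1$ satisfies (4) for small $c_2$. Take $w_n\propto\bar y_n$. The variance term in (3) is $1/\sum_n\bar y_n\lesssim\varepsilon^2$, and the bias term is at most $4\zeta^2\lesssim\varepsilon^2$.

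*Case $\bar a\ge2$.* Every $a\in[0,\bar a]^N$ with mean one satisfies (4). Fewer than $N/\bar a$ clients have $\bar y_n=0$, since otherwise an $a$ supported on them would violate (6). By continuity, some $\mu>0$ makes $a_n=\min\{\bar a,\mu/\bar y_n\}$ have mean one. As $a_n^2\bar y_n\le\mu a_n$, (6) gives $\mu N\gtrsim\varepsilon^{-2}$.

Let $w$ be uniform on $S=\{n:a_n<\bar a\}$, which omits at most $N/\bar a\le N/2$ clients. Then
$$\sum_n\frac{w_n^2}{\bar y_n}=\frac1{|S|^2}\sum_{n\in S}\frac{a_n}\mu\le\frac4{\mu N}\lesssim\varepsilon^2,\qquad \zeta\|w-\bar w\|_1\le\frac{2\zeta}{\bar a}\lesssim\varepsilon .$$
In both cases, $\mathcal E\lesssim\varepsilon^2$. ∎

*Insights:* P1 allows devices to share cost information, react to gradients or residual errors, take local steps, and use any compressor. SessionFL does none of the first three and uses one fixed compressor. In the range of Theorem 2, these freedoms together improve the worst-case error by at most a constant factor. The devices need only agree on the algorithm's parameters before training.

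Formula (3) also shows how data heterogeneity changes the value of a client. When $\zeta=0$, the best weights are proportional to the rates, so the rates add. When $\zeta\gg\varepsilon$, only an $O(\varepsilon/\zeta)$ fraction of the clients can be dropped, and the harmonic mean of the remaining rates governs the error.

### C. The Value of Joint Decisions and of Forecasts

Call a protocol *separated* if each client's sequence of decisions to compute is independent of its uplink costs. The decomposition in [1] first sets the computation probabilities from computation costs alone. It is therefore separated when the two kinds of costs are independent.

**Theorem 4.** *For every integer $M\ge2$, each of the following holds in some system with $\zeta=0$.*

*(a) Every admissible separated protocol has error $\gtrsim M^{1/3}\,\mathrm{OPT}$.*

*(b) If each client sees its own costs $M$ slots ahead, then error $\lesssim M^{-1/3}\,\mathrm{OPT}$ is attainable within the budgets.*

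*Proof.* Let a gradient cost $1$, with budget $1/M$. Let the downlink be free. In each slot, let a client's uplink be free with probability $p$ and have infinite cost otherwise. Put $e_0=L\Delta/T$ and $\sigma^2=sNe_0$, so that $\mathcal E_1=e_0\sqrt{sN}$. Take $N$ and $T$ sufficiently large in terms of $M$.

Consider an admissible protocol with error below $\varepsilon^2=xe_0$. We may assume $x\le M^2$. As in the first case above, Theorem 3 applies with $a_n=1$ and $\tau\lesssim x$.

Call a gradient computed in slot $t$ *deliverable* if the client has a free slot in $[t,t+\tau-1]$. By (1), $\sigma^2\sum_IY_n(I)$ is at most the number of deliverable gradients. Thus (5) requires $\gtrsim s/x^2$ deliverable gradients per client and slot, in expectation.

(a) Take $p=s=1/M$. For a separated protocol, this expectation is at most $p\tau/M$. Hence $x^3\gtrsim M$. On the other hand, a client may compute and send $d$ bits exactly when its uplink is free. This rule is feasible, with $\tau=1$ and $y_n=1/(M\sigma^2)$. Uniform weights give $\mathcal G=3e_0$, so $\mathrm{OPT}\lesssim e_0$.

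(b) Take $p=M^{-2}$ and $s=M$. A causal decision is independent of later costs, so the expectation is at most $p+p\tau/M$. Hence $x^2\gtrsim M^3$ or $x^3\gtrsim M^4$, and $\mathrm{OPT}\gtrsim M^{4/3}e_0$.

With forecasts, use sessions of $M$ slots. If a session contains a free slot, compute throughout it and send $d$ bits in each free slot. Otherwise stay idle. A session is active with probability at most $1/M$, so the rule is feasible. Its second half contains a free slot with probability $\gtrsim1/M$, so $y_n\gtrsim1/(M\sigma^2)$ and $\mathcal G\lesssim Me_0$. These sessions are i.i.d. and independent of the gradients, so the proof of Theorem 1 applies unchanged. ∎

### D. Specific Costs and Compression Methods

Now let a packet of $k$ bits cost $\beta_t^n+\gamma_t^nk$, and similarly for the server, as in [1].

**Corollary 1.** *Restricting all packets to exactly $d$ bits changes $\mathcal E$ by at most a constant factor.*

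*Proof.* Simulate a rule, and independently replace each packet of $k$ bits by a packet of $d$ bits with probability $\min\{1,k/d\}$, and by silence otherwise. Expected costs do not increase, and $D$ is unchanged. A packet follows the $j$th gradient with probability at least $(1-1/e)\min\{1,B_j/d\}$. By (1), the rate decreases by at most the factor $1-1/e$. ∎

For these costs, it is enough to control when to transmit.

**Corollary 2.** *Suppose a client has constant positive prices: $\alpha$ per gradient and $\beta+\gamma k$ per packet. Let $q=\min\{1,\tilde\lambda/\alpha\}$ and $\nu=\min\{q,\tilde\varphi/(\beta+\gamma d)\}>0$. Then*
$$\frac1{y^*(\tau)}\asymp\frac{\sigma^2}q+\frac{\zeta^2}\nu+\frac{\sigma^2}{\nu\tau}.$$
*If all clients have these prices and budgets, then*
$$\mathcal E\asymp\frac{L\Delta}{TD^*}+\sqrt{\frac{L\Delta}{NT}\Big(\frac{\sigma^2}q+\frac{\zeta^2}\nu\Big)}+\Big(\frac{\sigma^2L^2\Delta^2}{N\nu T^2}\Big)^{1/3}.$$

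*Proof.* A session with $m$ gradients has $Y\le m/\sigma^2$. Also, $Y/\pi(\tau)$ is at most $m$ and at most the session's uplink cost divided by $\beta+\gamma d$. Hence $y^*(\tau)\le\min\{q/\sigma^2,\nu\pi(\tau)\}$.

Conversely, compute $m=\min\{\tau,\lfloor q/\nu\rfloor\}$ gradients and then send $d$ bits. Mix such sessions with idle ones so that they occur at frequency $\nu$ per slot. This is feasible, and its rate $\nu\pi(m)$ matches the upper bound within a constant. For identical clients, $w=\bar w$ is optimal in (3), and minimizing over $\tau$ gives the last formula. ∎

## V. Conclusion

We have characterized the minimax error of budgeted FL with random costs and shown that it is attained when each client maximizes its own rate of yield. Three questions remain open. The first is the exact error below $\zeta^2/N$. The second is the effect of requiring every local loss to be $L$-smooth when $\zeta$ is large, since old gradients can then reduce variance. The third is the cost of learning the rules: our lower bound also covers controllers that do not know the cost distributions, but the rules of SessionFL are designed from them.

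## Appendix A: Proof of Theorem 1

Put $\mathcal G'=\mathcal G+\zeta^2/N$. Either $\mathcal G\le4\zeta^2$ or $\mathcal G^2\le16\sigma^2L\Delta/T$. Since $\tau\le T\mathcal G/(L\Delta)$, both cases give
$$\mathcal G'\pi(\tau)\le17.\tag{7}$$
We first ignore the deadline and the limit on exponents. Fix a round with model $x$, and let $\Gamma=1+\pi(\tau)\|\nabla f(x)\|^2$.

*One session.* Condition on the rule's decisions. Then $\mathbb EX=Y'\nabla F_n(x)$. Let $\bar g_l$ be the gradient average behind report $l$, and write $\pi_l=\pi(m_l)$. Assumption 1 gives $\pi_l\mathbb E\|\bar g_l\|^2\le2\Gamma$.

The $l$th diagonal term of $\mathbb E\|X\|^2$ is thus at most $5\Gamma\pi_l/d$. The term for $l\ne l'$ equals $\pi_l\pi_{l'}\mathbb E\langle\bar g_l,\bar g_{l'}\rangle/d^2$, which is at most $2\Gamma\sqrt{\pi_l\pi_{l'}}/d^2$. There are at most $d$ reports, so $\mathbb E\|X\|^2\le7\Gamma Y'$.

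*One round.* A packet of $k$ bits has at least $k/16$ reports, so (1) gives $Y'\ge Y/16$. A client's sessions last between $\tau$ and $2\tau$ slots in total. By Wald's identity, $\mathbb EA_n\ge\tau y_n/16$, and the expected costs are at most $2\tau$ times the budgets.

We have $Y'\le\pi(\tau)$. After any session, the conditional expected sum of the remaining $Y'$ is at most $\mathbb EA_n$, because less time remains. Hence $\mathbb EA_n^2\le\pi(\tau)\mathbb EA_n+2(\mathbb EA_n)^2$.

Sessions are independent given the decisions, and $\pi(\tau)\|\nabla F_n(x)\|^2\le2\Gamma$. The law of total variance and independence across clients give
$$\mathbb E\|\hat g-\mathbb E\hat g\|^2\le\sum_nw_n^2\Big(\frac{9\Gamma}{\mathbb EA_n}+2\|\nabla F_n(x)\|^2\Big)\lesssim\mathcal G'+\|\nabla f(x)\|^2.$$
The last step uses (7) and $\|w\|^2\le2/N+2\|w-\bar w\|_1^2$. Also,
$$\|\mathbb E\tilde g-\nabla f(x)\|^2\le\zeta^2\|w-\bar w\|_1^2\le\mathcal G,\qquad \mathbb E\|\tilde g\|^2\le2\mathbb E\|\hat g\|^2+\mathcal G'.$$

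*All rounds.* For small $\eta L$, smoothness now gives
$$\mathbb Ef(x_{r+1})\le\mathbb Ef(x_r)-\tfrac\eta4\mathbb E\|\nabla f(x_r)\|^2+O(\eta\mathcal G').$$
If $K_0\ge1$, summing yields $\mathbb E\|\nabla f(\hat x)\|^2\lesssim L\Delta/K_0+\mathcal G'\lesssim\mathcal G'$. So $\|\nabla f(\hat x)\|^2\lesssim\mathcal G'$ with probability at least $0.9$. If $K_0=0$, then $\|\nabla f(0)\|^2\le2L\Delta\lesssim\mathcal G$.

By Wald's identity, a broadcast takes at most $6/D$ slots in expectation. The deadline is therefore missed with probability at most $0.1$.

By (7) and $\mathbb E\|\nabla f(x_r)\|^2\lesssim T\mathcal G'$, the expected sum of $\|v\|^2/(\kappa s_0^2)$ over all quantizer calls is $O(NT^2)$. An exponent overflows only if one such ratio exceeds $4^{8NTd-1}$, which has probability below $0.1$. The success probability is thus at least $0.7$.

Finally, the clients meet their budgets because $2\tau K_0\le T$, and the server meets its budget in every slot. ∎

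## Appendix B: Proof of Theorem 3

We choose small constants $\delta,c_0,c_1,c$ in this order, and then take $C_0$ large.

### 1) A chain that reuses its coordinates

Let $K=2^J$ be the largest power of two not exceeding $\min\{c_1L\Delta/\varepsilon^2,2T\}$. We take $c\le c_1/8$, so $J\ge1$.

Split the coordinates into blocks. At level $0$ there is one block $u_0$ of dimension $d_0=\lfloor d/2\rfloor$. At each level $j=1,\dots,J$ there are two blocks $u_j,u_j'$ of dimension $d_1=\lfloor d/(4J)\rfloor$. Other coordinates are unused. Put $R_j=(3/2)^j$ and $\rho(u)=u/\sqrt{1+\|u\|^2}$.

A *key* in a block $u$ of level $j$ and dimension $d'$ is a vector $\theta\sim\mathcal N(0,2I/d')$. All keys are independent. The *score* of the key at $x$ is $\langle\theta,\rho(u/R_j)\rangle$, and $x$ *hits* the key if the score exceeds $1/4$. If $x$ is independent of $\theta$, then
$$\Pr(x\text{ hits }\theta)\le e^{-d'/64}.\tag{8}$$

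Fix smooth nondecreasing functions $\chi,\omega:\mathbb R\to[0,1]$. We require $\chi=0$ on $(-\infty,3/8]$ and $\chi=1$ on $[1/2,\infty)$. We also require $\omega=0$ on $(-\infty,1/4]$ and $\omega'\ge1$ on $[3/8,1/2]$.

A *module* is a function with an ordered list of keys. A level-$0$ module has one *main key* in $u_0$, with score $s$, and equals $U=2+s$.

A level-$j$ module contains two level-$(j-1)$ modules $U^-,U^+$, which use the same blocks but different keys. It also has keys $\theta$ in $u_j$ and $\theta'$ in $u_j'$, with scores $s,s'$. The order is: the keys of $U^-$, then $\theta$, then the keys of $U^+$, then $\theta'$. Let $\chi^\pm$ be $\chi$ evaluated at the score of the last key of $U^\pm$. With $H_0=4$ and $H_j=2H_{j-1}+9R_j$, define
$$U=(1-\chi(s))\big[U^-+R_j\chi^-(2+s)\big]+\chi(s)\big[H_{j-1}+4R_j+U^++R_j\chi^+(2+s')\big]+R_j\omega(s).\tag{9}$$

Let $\Omega(x)$ be the sum of $\frac{R_j}4\sqrt{1+\|u/R_j\|^2}$ over all blocks. Set $f_\theta=\Omega-U$, where $U$ is a level-$J$ module.

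This module has fewer than $3K$ keys, including main keys $\theta_1,\dots,\theta_K$ with scores $s_i$. The score $s_i$ enters $U$ only through $\chi(s_i)$ and a term $G_i(x)(2+s_i)$. Here $G_i$ is the product of the factors $\chi(s)$ or $1-\chi(s)$ along the recursion. For $z=(z_1,\dots,z_K)$, put
$$P_z(x)=\sum_iG_i(x)\langle z_i,\rho(u_0)\rangle.$$

**Lemma 1.** *Suppose all keys have norms in $[1,2]$.*

*(i) $\|\nabla^2f_\theta\|\lesssim1$ and $f_\theta(0)-\inf f_\theta\lesssim K$.*

*(ii) $|P_z|+\|\nabla^2P_z\|\lesssim\max_i\|z_i\|$, and $\nabla P_z(x)=\sum_iQ_i(x)z_i$ for matrices with $\sum_i\|Q_i(x)\|\lesssim1$.*

*(iii) If $\|\nabla f_\theta(x)\|<1/32$, then $x$ hits the last key.*

*Proof.* (i) Scores lie in $[-2,2]$, so induction gives $0\le U\le H_j\lesssim2^j$ at level $j$. A level-$j$ score has gradient $O(R_j^{-1})$ and Hessian $O(R_j^{-2})$. Let $g_j$ and $L_j$ be the suprema of the gradient and Hessian norms of level-$j$ modules. Differentiating (9) gives
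$$g_j\le g_{j-1}+O(2^j/R_j),\qquad L_j\le L_{j-1}+O\big((1+g_{j-1})/R_j+2^j/R_j^2\big).$$
Thus $g_j\lesssim(4/3)^j$ and $L_j\le L_{j-1}+O((8/9)^j)$, so $L_J\lesssim1$. The function $\Omega$ has bounded Hessian and is minimized at $0$. This proves (i).

(ii) The $G_i$ are nonnegative and sum to one. By the product rule, level $j$ increases $\sum_i\|\nabla G_i\|$ by $O(1/R_j)$, so this sum is bounded. The same argument then bounds $\sum_i\|\nabla^2G_i\|$. This proves (ii).

(iii) Consider a level-$j$ block, and a function $V$ that depends on this block only through one score $s$. We claim that
$$s\le\tfrac12\ \text{ and }\ \partial V/\partial s\ge R_j\quad\Longrightarrow\quad\|\nabla_u(\Omega-V)\|\ge\tfrac1{32}.\tag{10}$$
Normalizing the key preserves the hypotheses, so assume $\|\theta\|=1$. Write $\rho=\rho(u/R_j)$ and $r=\sqrt{1+\|u/R_j\|^2}$. The gradient is $\rho/4-\mu(\theta-s\rho)/r$ with $\mu\ge1$. Its inner product with $\rho-\theta$ is
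$$\frac{\|\rho\|^2-s}4+\frac\mu r\Big(1-s^2-\frac s{r^2}\Big).$$
Since $s^2\le\|\rho\|^2=1-r^{-2}$, the last parenthesis is at least $\min\{1/4,r^{-2}\}$. If $r\ge2$, the first term is at least $1/16$. If $r\le2$, the two terms are at least $-1/16$ and $1/8$. As $\|\rho-\theta\|\le2$, (10) follows.

We now prove the following by induction on $j$, for every $\nu\ge0$. If the gradient of $\Omega-U-\nu\chi(s_{\rm last})$ in the blocks of level at most $j$ has norm below $1/32$, then $s_{\rm last}>1/2$. For $j=0$, this is (10).

For $j\ge1$, the second bracket of (9) is at least the first, so
$$\partial U/\partial s\ge R_j\big((1-\chi(s))\chi^-+\omega'(s)\big).$$
By (10), $s\notin[3/8,1/2]$. If $s<3/8$, the induction hypothesis for $U^-$, with coefficient $R_j(2+s)$, gives $\chi^-=1$. This again contradicts (10). Hence $s>1/2$. The induction hypothesis for $U^+$ now gives $\chi^+=1$, and (10) in block $u_j'$ gives $s'>1/2$. ∎

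### 2) The random instance

For $\zeta>0$, set
$$\bar m=\max\{1,\lfloor\sigma^2/\zeta^2\rfloor\},\qquad v=\bar m\zeta^2,\qquad b=c_0v/\varepsilon^2.$$
With independent standard Gaussian vectors $\xi_{n,i,l}$, define
$$W_{n,i,l}=a_n\theta_i+\sqrt{b/d_0}\,\xi_{n,i,l},\qquad l\le\bar m.$$
The $l$th sample loss of client $n$ is $f_\theta-P_z$, with $z_i=W_{n,i,l}-\theta_i$. Let $\tilde F_n$ be the average of these losses, and let $\tilde f=\frac1N\sum_n\tilde F_n$. Each stochastic gradient uses a uniformly drawn $l$.

For $\zeta=0$, (4) forces $a_n=1$. We then take $\bar m=\infty$, $v=\sigma^2$, and $\tilde F_n=f_\theta$, and use a fresh sample in each call. In both cases $\sigma^2\le2v$, so
$$\min\{m,\bar m\}\le3v\pi(m).\tag{11}$$

Call a draw *valid* if all keys have norms in $[1,2]$ and, when $\zeta>0$, the following hold for all $n,i$:
$$\|\operatorname{avg}_l\xi_{n,i,l}\|^2\le\frac{2d_0}{\bar m},\qquad \|\operatorname{avg}_{n,l}\xi_{n,i,l}\|^2\le\frac{2d_0}{N\bar m},\qquad \operatorname{avg}_l\|\xi_{n,i,l}\|^2\le2d_0.$$
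Since $d_1\gtrsim C_0\log(2NT)$, chi-squared tail bounds make this probability at least $0.99$. For a valid draw, Lemma 1 gives three facts.

- We have $\tilde f=f_\theta-P_z$ with $\|z_i\|^2\le2c_0\zeta^2/(N\varepsilon^2)\le2c_0$. Thus $\tilde f$ is $C_1$-smooth for a universal $C_1$, its initial gap is $O(K)$, and $\|\nabla\tilde f-\nabla f_\theta\|\le1/128$.
- By (4), $\|\nabla\tilde F_n-\nabla\tilde f\|\lesssim(c+\sqrt{c_0})\zeta/\varepsilon$.
- By Minkowski's inequality, the gradient variance is $O(b)$. It is zero if $\bar m=1$, and otherwise $v\le\sigma^2$.

Put $\bar\varepsilon=128\varepsilon$, $\bar L=L/C_1$, and $F_n(x)=(\bar\varepsilon^2/\bar L)\tilde F_n(\bar Lx/\bar\varepsilon)$. For small $c_0,c_1,c$, this is an instance. We work in the unscaled coordinates from now on. By Lemma 1(iii), a successful output hits the last key.

### 3) The resources needed to find one key

Consider the following game, lasting at most $T$ slots. Let $\theta\sim\mathcal N(0,2I/d_0)$. Client $n$ has a list $W_n$ of $m_*$ samples $a_n\theta+\sqrt{b/d_0}\,\xi_{n,l}$, where $a_n^2m_*\le\delta b$. In each slot, each client may name a vector in the unit ball and read its next sample. Packets are then exchanged as in Section III-B. All strategies are deterministic.

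A named vector *hits* if its inner product with $\theta$ exceeds $1/4$. Let $B_{n,l}$ count the bits that client $n$ has sent since reading sample $l$. The *load* is
$$\sum_na_n^2\sum_l\min\{d,B_{n,l}\}.$$

**Lemma 2.** *With probability at least $0.9$, no hit occurs until both the load has reached $\delta bd$ and at least $\delta d$ bits have been broadcast.*

We use three standard facts [15, Chs. 5 and 9]. Here $\gamma$ is the standard Gaussian law.

- **(F1)** For $\theta\sim\mathcal N(0,\varsigma^2I)$ and smooth $q>0$, we have $\mathbb E[q\log q]-\mathbb Eq\log\mathbb Eq\le\frac{\varsigma^2}2\mathbb E[\|\nabla q\|^2/q]$.
- **(F2)** If $Z'\sim\gamma$ is independent of $Z$, then $\mathrm{KL}((Z+Z')/\sqrt2\,\|\,\gamma)\le\frac12\mathrm{KL}(Z\|\gamma)$.
- **(F3)** $\|\mathbb EZ\|^2\le2\,\mathrm{KL}(Z\|\gamma)$.

*Proof.* **Step 1: private samples.** Let $\Lambda_n$ be the likelihood ratio of $W_n$ under $\theta$ against $\theta=0$. Given $\theta$, its logarithm is $\mathcal N(V/2,V)$, where $V=a_n^2m_*\|\theta\|^2d_0/b$. If $\|\theta\|\le2$, then $V\le2\delta d$. Hence, with probability at least $0.99$,
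$$\Lambda_n\le e^{3\delta d}\quad\text{for all }n.\tag{12}$$

**Step 2: the downlink.** A packet of $k\ge h$ bits, together with its slot, has a self-delimiting description of at most $3k$ bits. So there are at most $2^{3\delta d+1}$ broadcast histories with fewer than $\delta d$ bits. For a fixed history, a named vector depends only on $W_n$. By (8), the probability that (12) holds and a hit follows such a history is at most
$$NT\,2^{3\delta d+1}e^{3\delta d-d_0/64}\le0.01.$$

**Step 3: stopping the uplink.** Modify the game so that clients speak in a fixed order within each slot. Each packet gets a public tag containing the sender's updated value of $\sum_l\min\{d,B_{n,l}\}$. If a packet would raise the load to $\delta bd$ or more, its sender says "stop" instead and the game ends. It suffices to bound the probability of a hit in this modified game.

Let $\Pi$ be its uplink transcript, including senders, slots, and tags. Every named vector is a function of $(\Pi,W_n)$. For each transcript $o$, there are sets $\mathcal A_n(o)$ with
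$$\{\Pi=o\}=\bigcap_n\{W_n\in\mathcal A_n(o)\}.$$
So the lists are independent given $(\theta,\Pi)$. With $S_n=\sum_l\xi_{n,l}$,
$$\nabla_\theta\log\Pr\nolimits_\theta(\Pi=o)=\sqrt{d_0/b}\,\sum_na_n\mathbb E[S_n\mid\theta,\Pi=o].$$
The cross terms of its squared norm have mean zero, by conditional independence and $\mathbb E\langle S_n,S_{n'}\rangle=0$. Applying (F1) to each $\Pr_\theta(\Pi=o)$ and summing gives
$$I(\theta;\Pi)\le\frac1b\sum_na_n^2\,\mathbb E\big\|\mathbb E[S_n\mid\theta,\Pi]\big\|^2.\tag{13}$$

**Step 4: one client's contribution.** Fix $n$, and condition on $\theta$ and all other lists. Let $r_*$ be the least integer with $2^{r_*}\ge m_*$. Extend $(\xi_{n,l})_l$ by independent, unread standard Gaussians, and put $Z_r=2^{-r/2}\sum_{l\le2^r}\xi_{n,l}$.

For $0\le r\le r_*$, let $M_r$ record what client $n$ sends, with slots and tags, while the number of samples it has read lies in $(2^{r-1},2^r]$. Let $|M_r|$ be the total packet length, counting "stop" as $h$ bits. The variable $M_r$ depends only on the first $2^r$ samples. Together, the $M_r$ determine $\Pi$.

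Let $\tilde M_r$ equal $M_r$ if $|M_r|\le d$, and a single overflow symbol otherwise. The nonempty values of $\tilde M_r$ have a prefix code of length $O(\min\{|M_r|,d\})$. Give the empty value probability $1-2^{-h}$ and distribute the rest according to this code. The cross-entropy bound gives
$$H(\tilde M_r)\lesssim\mathbb E\min\{|M_r|,d\}+1/N.$$

Put $I_r=I(Z_{r+1};M_0,\dots,M_r)$ and $I_{-1}=0$. Given $M_0,\dots,M_r$, we have $Z_{r+1}=(Z_r+Z')/\sqrt2$ with an independent $Z'\sim\gamma$. We bound its conditional relative entropy in two ways.

On $\{|M_r|\le d\}$, use (F2). This event contributes at most
$$\tfrac12I(Z_r;M_0,\dots,M_{r-1},\tilde M_r)\le\tfrac12\big(I_{r-1}+H(\tilde M_r)\big).$$
On $\{|M_r|>d\}$, use convexity and $\mathrm{KL}(\mathcal N(z/\sqrt2,I/2)\|\gamma)\le(\|z\|^2+d_0)/4$. This event contributes at most
$$d\Pr(|M_r|>d)+\mathbb E(\|Z_r\|^2-2d)_+,$$
and the last expectation is at most $1/N$. Therefore
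$$2^rI_r\le2^{r-1}I_{r-1}+O\big(2^r(\mathbb E\min\{|M_r|,d\}+1/N)\big).\tag{14}$$

Every packet in $M_r$ follows sample $\lceil2^{r-1}\rceil$, and $B_{n,l}$ is nonincreasing in $l$. Hence
$$\sum_r2^r\min\{|M_r|,d\}\lesssim\sum_l\min\{d,B_{n,l}\}+m_*h\,\mathbf 1\{n\text{ says stop}\}.$$
By Jensen's inequality and (F3), $\mathbb E\|\mathbb E[S_n\mid\theta,\Pi]\|^2$ is at most the average of $2^{r_*+2}I_{r_*}$ over the conditioning.

Sum (14) and substitute into (13). The load stays below $\delta bd$, at most one client says stop, and $a_n^2m_*\le\delta b$. Thus
$$I(\theta;\Pi)\lesssim\delta(d+h+1)\lesssim\delta d.$$

**Step 5: all clients at once.** The information density $\log[\Pr_\theta(\Pi)/\Pr(\Pi)]$ has mean $I(\theta;\Pi)$, and its negative part has mean at most one. It is therefore at most $50(I(\theta;\Pi)+1)$ with probability at least $0.98$.

Let $p_{\theta,n}(o)=\Pr_\theta(W_n\in\mathcal A_n(o))$. The ratio $p_{0,n}(\Pi)/p_{\theta,n}(\Pi)$ has mean at most one, because $p_{0,n}\prod_{n'\ne n}p_{\theta,n'}$ is a distribution on transcripts. With probability at least $0.98$, all $N$ ratios are at most $50N$.

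Where these two bounds and (12) hold for client $n$, the joint density of $(\theta,\Pi,W_n)$ is at most $Ne^{O(\delta d+1)}$ times that of
$$\Pr(d\theta)\,\Pr(\Pi=o)\,\Pr\nolimits_0(dW_n\mid W_n\in\mathcal A_n(o)).$$
Under this law, $\theta$ is independent of $(\Pi,W_n)$. By (8), these outcomes contribute at most $N^2Te^{O(\delta d+1)-d_0/64}\le0.01$ to the probability of a hit. The failure probabilities sum to less than $0.1$. ∎

### 4) Completing the proof

Stage $1$ starts in slot $1$. Stage $i$ ends with the first of its slots in which a query hits $\theta_i$, and stage $i+1$ starts in the next slot. Treat the output as a query in slot $T+1$.

Define an *ideal run* as follows. During stage $i$, queries are answered with $\chi$ and $\omega$ replaced by zero at every key after $\theta_i$. By (9), this has three consequences.

- We have $G_{i'}=0$ for all $i'>i$.
- The only later key that remains is the immediate successor of $\theta_i$. It is not a main key, and it appears only multiplied by $\chi(s_i)$.
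- At a point that does not hit $\theta_i$, the answer depends on $\theta_i$ only through the drawn sample $W_{n,i,l}$, because $P_z$ cancels the term $G_is_i$.

Thus the queries of stage $i$, including those in its last slot, do not depend on any key after $\theta_i$. By (8), the probability that some query hits such a later key is at most $3K(NT+1)e^{-d_1/64}\le0.01$. Otherwise the real and ideal runs agree through stage $K$. In that case, the output can hit the last key only if all $K$ stages end by slot $T$.

The protocol succeeds with probability at least $1/2$ on each valid instance. So, with probability at least $0.48$, the draw is valid, the runs agree, and all stages end. In particular, $K\le T$. By the definition of $K$, this implies $K\ge c_1L\Delta/(2\varepsilon^2)$ and $\varepsilon^2\ge cL\Delta/T$. We have not yet used the second condition in (4), so taking $a_n=1$ proves the first claim of the theorem. We also obtain $\tau\ge4T/K$.

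Now fix $i$ in the ideal run. Condition on all costs, the protocol's randomness, the sample indices, and all keys before $\theta_i$ together with their samples. This determines the history before stage $i$.

Assign the $l$th entry of client $n$'s list to the $l$th distinct index that it uses in the stage. The samples are i.i.d. given $\theta_i$, so this does not change the law of the run. In $\tau$ slots, at most $m_*=\min\{\bar m,\tau\}$ entries are read. By (4) and (11), $a_n^2m_*\le3cv/\varepsilon^2\le\delta b$ for small $c$.

Up to the first hit, the first $\tau$ slots of the stage are therefore the game of Lemma 2, where a query names $\rho(u_0)$. By (1) and (11), the load of a stage $I$ is at most $3vd\sum_na_n^2Y_n(I)$. Hence, with probability at least $0.9$, the stage either does not end within $\tau$ slots or satisfies
$$\sum_na_n^2Y_n(I)\ge\frac{\delta c_0}{3\varepsilon^2},\qquad \sum_{t\in I}\min\{k_t,d\}\ge\delta d.\tag{15}$$

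By Markov's inequality, more than $K/2$ stages fail this alternative with probability at most $0.2$. At most $T/\tau\le K/4$ stages last longer than $\tau$ slots. So, with probability at least $0.28$, the draw is valid and the real run has at least $K/4$ stages of length at most $\tau$ that satisfy (15). Conditioning on validity can only increase this probability.

Finally, partition the slots by ending an interval whenever a stage ends or the interval reaches length $\tau$, and at slot $T$. Each stage of length at most $\tau$ is one interval. Since $K\gtrsim L\Delta/\varepsilon^2$, summing (15) proves (5). ∎
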